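# A short proof of asymptotic dominance for solutions of stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug showed that if random lower semicontinuous functions on $\mathbb R^m$ epi-converge in distribution, then the law of the argmin of the limit asymptotically dominates the laws of their argmins. We derive this theorem from one identity between sets and the Portmanteau inequality. The proof uses no almost sure representation, no subsequences and no stability theorem for deterministic minimizers.

## 1 Introduction.

A stochastic program

$$(\mathcal P)\qquad \text{minimize } \int H(x,\omega)\,d\mu(\omega)\quad\text{over } x\in S,$$

with $S\subseteq\mathbb R^m$ closed and $H$ lower semicontinuous (l.s.c.) in $x$, is often treated by drawing an i.i.d. sample $\xi_1,\dots,\xi_n$ from $\mu$ and solving

$$(\mathcal P_n)\qquad \text{minimize } \frac1n\sum_{i=1}^n H(x,\xi_i)\quad\text{over } x\in S .$$

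With the value $+\infty$ outside $S$, the objective of $(\mathcal P_n)$ is a random l.s.c. function. This leads to a general question.

**Question.** When random l.s.c. functions $Z_n$ approach a limit $Z$, how does the law of $\operatorname{argmin}Z$ constrain the laws of $\operatorname{argmin}Z_n$?

Pflug (1991) answered it for epi-convergence in distribution, and we give a simpler proof of his answer. The setting is that of his paper and of Salinetti and Wets (1986).

For an l.s.c. function $f:\mathbb R^m\to[-\infty,\infty]$ put

$$\operatorname{epi}f=\{(x,a)\in\mathbb R^m\times\mathbb R: f(x)\le a\},\qquad \operatorname{argmin}f=\{x\in\mathbb R^m: f(x)=\inf f\}.$$

Both sets are closed and may be empty. For $f\equiv+\infty$ the argmin is $\mathbb R^m$ (see Remark 3.3).

Write $\mathcal C^l$ for the space of closed subsets of $\mathbb R^l$. For $A\subseteq\mathbb R^l$, let $\mathcal M_A$ consist of the closed sets that miss $A$, and $\mathcal H_A$ of those that hit $A$. The families

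$$\mathcal M_K\cap\mathcal H_{G_1}\cap\dots\cap\mathcal H_{G_k}\qquad(K\text{ compact},\ G_j\text{ open})$$

form a basis of the Painlevé–Kuratowski (or Fell) topology, which is compact and metrizable.

A *random l.s.c. function* $Z$ is one whose epigraph is a Borel random element of $\mathcal C^{m+1}$. A sequence $(Z_n)$ *epi-converges in distribution* to $Z$ if the laws of $\operatorname{epi}Z_n$ converge weakly to the law of $\operatorname{epi}Z$. By the Portmanteau theorem (Billingsley (1968), Theorem 2.1), this means that

$$\mathbb P(\operatorname{epi}Z\in\mathcal O)\le\liminf_n\mathbb P(\operatorname{epi}Z_n\in\mathcal O)\qquad\text{for every open }\mathcal O\subseteq\mathcal C^{m+1}.\tag{1}$$

**1.1 Definition** (Pflug). A Borel probability measure $P$ on $\mathcal C^m$ *asymptotically dominates* a sequence $(P_n)$ of such measures if every finite collection of compact sets $K_1,\dots,K_k\subseteq\mathbb R^m$ satisfies

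$$P(\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_k})\le\liminf_nP_n(\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_k}).\tag{2}$$

The main theorem and its application to confidence sets are Theorems 1.3 and 1.4 of Pflug (1991). They read as follows.

**1.2 Theorem.** If the random l.s.c. functions $Z_n$ on $\mathbb R^m$ epi-converge in distribution to $Z$, then the law $P$ of $\operatorname{argmin}Z$ asymptotically dominates the laws $P_n$ of $\operatorname{argmin}Z_n$.

**1.3 Theorem.** In the situation of Theorem 1.2, let $K$ be compact and $D$ open, with

$$\liminf_n\mathbb P(\operatorname{argmin}Z_n\subseteq K)\ge1-\alpha/2,\qquad \mathbb P(\operatorname{argmin}Z\subseteq D)\ge1-\alpha/2 .$$

Then $\liminf_n\mathbb P(\operatorname{argmin}Z_n\subseteq D)\ge1-\alpha$.

Both are proved in section 3. The whole proof of Theorem 1.2 consists of Lemma 2.1 and paragraph 3.1. Apart from (1), it uses only that an l.s.c. function attains its minimum on a nonempty compact set.

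Pflug's proof passes to almost surely convergent copies by the Skorohod–Dudley–Wichura theorem. It then quotes the stability theorem that cluster points of minimizers of an epi-convergent sequence minimize the limit, and concludes with a compactness argument and Fatou's lemma.

Vogel (2006), Gersch (2007) and Ferger (2024) study (2) as weak convergence in the upper Fell topology, which is generated by the families $\mathcal M_K$ alone. The simplest proof of Theorem 1.2 that I know in the literature is of this kind. It is due to Ferger (2026, Proposition 4, Corollary 1 and Theorem 5 in the arXiv version) and has four steps:

(a) the stability theorem is proved from the sequential characterization of epi-convergence;

(b) a lemma of Vogel translates it into convergence in the upper Fell topology;

(c) second countability of the epi-topology turns sequential continuity of the argmin into continuity;

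(d) the continuous mapping theorem is applied.

Our proof needs none of (a)–(c), and (d) becomes a single use of (1). Ferger also treats nets, more general spaces and random tolerances. Remark 3.4 obtains these from the same identity. This step-by-step comparison is with the proofs of Pflug and Ferger; for Vogel and Gersch I rely on summaries and on Ferger's account.

The ideas behind the identity are classical. Comparing the infimum over a test set with the global infimum is the usual device in argmax theorems (Kim and Pollard (1990), Ferger (2004)). The semicontinuity of such infima in the epi-topology is well known (Attouch (1984)), and Ferger (2026) uses it to define that topology. The openness in Lemma 2.1 also follows from his Corollary 1, or from the closed graph theorem of Beer and Kenderov (1988). The contribution here is to write the open set down explicitly, so that none of these results is needed.

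## 2 An open set in $\mathcal C^{m+1}$.

A compact set contains no minimizer exactly when there is a level that the function stays above on this set and drops below somewhere else. Accordingly, for compact $K\subseteq\mathbb R^m$ define

$$\mathcal O_K=\bigcup_{t\in\mathbb R}\Big(\mathcal M_{K\times\{t\}}\cap\mathcal H_{\mathbb R^m\times(-\infty,t)}\Big).$$

Since $K\times\{t\}$ is compact and $\mathbb R^m\times(-\infty,t)$ is open, $\mathcal O_K$ is a union of basic sets. Hence it is open.

**2.1 Lemma.** For every l.s.c. $f:\mathbb R^m\to[-\infty,\infty]$ and every nonempty compact $K$,

$$\operatorname{argmin}f\in\mathcal M_K\iff\operatorname{epi}f\in\mathcal O_K .$$

**Proof.** The function $f$ attains its minimum on $K$. So $\operatorname{epi}f$ misses $K\times\{t\}$ iff $t<\min_Kf$. It hits $\mathbb R^m\times(-\infty,t)$ iff $\inf f<t$. Some real $t$ satisfies both conditions iff $\inf f<\min_Kf$, that is, iff $K$ contains no minimizer of $f$. □

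**2.2 Remark.** Theorem 1.2 presupposes that $\operatorname{argmin}Z$ is measurable. This also follows from the lemma, which shows that each $\{\operatorname{argmin}Z\in\mathcal M_K\}$ is an event. The families $\mathcal M_K$ generate the Borel $\sigma$-algebra of $\mathcal C^m$. Indeed, an open $G$ is a countable union of compact sets $K_j$, so that $\mathcal H_G=\bigcup_j\mathcal M_{K_j}^c$, and every open subset of the compact metrizable space $\mathcal C^m$ is a countable union of basic sets.

## 3 Proofs of the theorems

**3.1 Proof of Theorem 1.2.** If some $K_i$ is empty, both sides of (2) equal $1$. Otherwise apply Lemma 2.1 and (1) to the open set $\mathcal O=\mathcal O_{K_1}\cup\dots\cup\mathcal O_{K_k}$:

$$P\Big(\bigcup_i\mathcal M_{K_i}\Big)=\mathbb P(\operatorname{epi}Z\in\mathcal O)\le\liminf_n\mathbb P(\operatorname{epi}Z_n\in\mathcal O)=\liminf_nP_n\Big(\bigcup_i\mathcal M_{K_i}\Big).\qquad\square$$

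**3.2 Proof of Theorem 1.3.** The set $L=K\setminus D$ is compact. A subset of $K$ that misses $L$ lies in $D$, so

$$\mathbb P(\operatorname{argmin}Z_n\subseteq D)\ge\mathbb P(\operatorname{argmin}Z_n\subseteq K)+P_n(\mathcal M_L)-1 .$$

A subset of $D$ misses $L$, so Theorem 1.2 gives $\liminf_nP_n(\mathcal M_L)\ge P(\mathcal M_L)\ge1-\alpha/2$. The lower limit of the right-hand side is therefore at least $1-\alpha$. □

**3.3 Remark.** Some authors declare the argmin of the constant $+\infty$ to be empty. With that convention the theorem is false, as $Z_n\equiv n$, $Z\equiv+\infty$ shows. It becomes true again if $\mathbb P(Z\equiv+\infty)=0$, because the change of convention then leaves the left side of (2) unchanged and cannot decrease the right side.

**3.4 Remark.** Lemma 2.1 and paragraph 3.1 use no special property of $\mathbb R^m$. Replace it by any nonempty topological space $X$, and give the closed subsets of $X\times\mathbb R$ the topology with the basis of section 1. Take (1) as the definition of convergence in distribution, for sequences or nets. The same lines then prove, for every family $\mathcal K$ of compact sets, finite or not,

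$$\mathbb P(\operatorname{argmin}Z\text{ misses some }K\in\mathcal K)\le\liminf_n\mathbb P(\operatorname{argmin}Z_n\text{ misses some }K\in\mathcal K).\tag{3}$$

These events are measurable, being preimages of an open set. No local compactness is needed. By contrast, for Hausdorff $X$ the graph of the argmin is closed only if $X$ is locally compact (Beer and Kenderov (1988)).

Tolerances cost one more parameter. For $\varepsilon\in[0,\infty)$ let $A(f,\varepsilon)=\{x:f(x)\le\inf f+\varepsilon\}$. This set misses a nonempty compact $K$ iff $\inf f+\varepsilon<\min_Kf$. That holds iff there are reals $r>\varepsilon$ and $t$ with $\inf f+r<t<\min_Kf$, that is, iff

$$(\operatorname{epi}f,\varepsilon)\in\bigcup_{t\in\mathbb R,\ r>0}\Big(\mathcal M_{K\times\{t\}}\cap\mathcal H_{X\times(-\infty,t-r)}\Big)\times[0,r).$$

Give $[0,\infty)$ any topology in which the intervals $[0,r)$ are open. The union is then open in the product space. Hence, if the pairs $(\operatorname{epi}Z_n,\varepsilon_n)$ and $(\operatorname{epi}Z,\varepsilon)$ are Borel random elements of that space and satisfy the analogue of (1), then (3) holds with $A(Z_n,\varepsilon_n)$ and $A(Z,\varepsilon)$ in place of the argmins. For locally compact second countable Hausdorff $X$ this is Theorem 5 of Ferger (2026).
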